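# AN EXACT STABILITY CRITERION FOR QUASICONVEX SEMI-INFINITE PROBLEMS WITH INDEPENDENTLY PERTURBED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasiconvex semi-infinite problems with $m$ linear equations, in which a prescribed part of the data is exact. The remaining data undergo two-sided perturbations, independent in different constraints, and the inequalities are quasiconcave in the perturbation. A necessary and sufficient condition for stability is obtained without any constraint qualification. For bounded or linear problems with a fixed objective and $m\ge1$, one quasiconvex program yields a number between the worst optimal values under perturbations of size less than $r$ and of size at most $2mr$. For interval linear programs the corresponding test is polynomial, while achieving the factor $m^{1-\varepsilon}$ is NP-hard. Independence is essential. Stability of a linear program with affine parameters is decidable in polynomial time if each parameter enters one coefficient, and is complete for the universal theory of the reals if it may enter two.

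*Key words and phrases:* Parametric semi-infinite optimization, stability, structured perturbations, plank theorem

## 1. INTRODUCTION

The object of this paper is the problem

$$(P_\theta):\qquad \inf f(x,\theta)$$

subject to

$$g_t(x,u(t))\le 0,\quad t\in T,\qquad\qquad \langle a_i+\delta_i,\hat x\rangle=0,\quad i=1,\dots,m,$$

where:

(A) $x\in E^n$, $\hat x=(x,1)$, $a_i\in E^{n+1}$, and $T$ is a compact Hausdorff space;

(B) the parameter $\theta=(u,\delta_1,\dots,\delta_m)$ consists of a continuous map $u:T\to E^q$ and of vectors $\delta_i$ from given linear subspaces $D_i\subset E^{n+1}$;

(C) $E^q$ and the $D_i$ carry arbitrary norms, and $\|\theta\|$ is the largest of the numbers $\|u(t)\|$, $\|\delta_i\|$;

(D) $f$ and $(x,u,t)\mapsto g_t(x,u)$ are continuous and quasiconvex in $x$, and $g_t(x,u)$ is quasiconcave in $u\in E^q$.

Write $X(\theta)$, $S(\theta)$ and $v(\theta)$ for the feasible set, the optimal set and the optimal value, with $v(\theta)=+\infty$ if $X(\theta)=\emptyset$. Following [1], [2], we call $(P_\theta)$ *stable* (at $0$) when

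(i) *$S(\theta)\neq\emptyset$ for all small $\theta$;*

(ii) *whenever $\theta_k\to0$ and $x_k\in S(\theta_k)$, the sequence $(x_k)$ is bounded and accumulates only in $S(0)$.*

Dugošija [1] proved, for an arbitrary continuous dependence on $\theta$, that a quasiconvex problem is stable if $S(0)$ is nonempty and bounded and $X(\theta)\to X(0)$ in the sense of Kuratowski. He pointed out that this convergence is difficult to verify, and derived it from strict quasiconvexity and Slater's condition. However, Slater's condition excludes equations, and its usual substitutes cease to be necessary when some of the data are exact.

Our aim is to determine exactly when $(P_\theta)$ is stable, to estimate how large a perturbation it tolerates, and to find out when these questions can be answered efficiently.

REMARK. The model covers exact constraints $g_t(x)\le0$ and perturbed right-hand sides $g_t(x)+w(t)u\le0$. It also covers linear constraints $\langle a(t),\hat x\rangle+\sum_k w_k(t)u_k\hat x_k\le0$, where a zero weight marks an exact coefficient. Auxiliary equations bring in further cases. One is $g_t(Ax+b)\le 0$ with some entries of $A$ and $b$ uncertain. Another is a scalar $\theta_1$ which enters many linear constraints through the single product $z=\theta_1\langle c,\hat x\rangle$.

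We call the problem *bounded* if its inequalities include exact bounds on all variables. We call it *linear* if $T$ is finite, $f$ is affine in $x$, each $g_t$ is affine in $x$ and in $u$ separately, and the unit balls in (C) are polytopes. A set is *admissible* if it is compact and convex or, for a linear problem, if it is a polyhedron. Affine images of admissible sets are closed.

Two classical results will be needed.

*Sion's theorem* [3]. If $A$ is convex, $B$ is compact and convex, and $F(x,y)$ is continuous, quasiconvex in $x$ and quasiconcave in $y$, then $\inf_A\max_BF=\max_B\inf_AF$.

*Ball's plank theorem* [4]. If $\varphi_1,\dots,\varphi_m$ are linear functionals on a finite-dimensional real normed space and $\beta_1,\dots,\beta_m$ are real numbers, then some $s$ with $\|s\|\le1$ satisfies $|\varphi_i(s)-\beta_i|\ge\|\varphi_i\|/m$ for all $i$.

## 2. CONDITIONS FOR STABILITY

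For $y\in E^{n+1}$, $r>0$ and $I\subset\{1,\dots,m\}$, put

$$e_i(y)=\langle a_i,y\rangle,\qquad h_i(y)=\max\{\langle\delta,y\rangle\mid\delta\in D_i,\ \|\delta\|\le1\},$$

$$K_r=\{x\mid g_t(x,u)\le0\ \text{ for all } t\in T,\ \|u\|\le r\},\qquad G=\bigcup_{r>0}K_r,$$

$$N(I)=\{x\mid e_i(\hat x)=h_i(\hat x)=0,\ i\in I\}.$$

The sets $K_r$ are closed, convex and nested, so $G$ is convex. The affine set $N(I)$ consists of the points which satisfy the equations indexed by $I$ under every perturbation.

*Elimination procedure.* Start with $I_0=\emptyset$. Given $I_k$, look for a nonzero $\zeta\in E^m$, vanishing on $I_k$, such that

$$\sum_i\zeta_ie_i(\hat x)\ge0\qquad\text{for all }x\in G\cap N(I_k).\tag{1}$$

If there is one, choose any and put $I_{k+1}=I_k\cup\{i\mid\zeta_i\ne0\}$. Otherwise stop. After at most $m$ enlargements we reach a final set $I$. Let

$$X^*=X(0)\cap G\cap N(I).$$

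THEOREM 1. *Assume* (A)–(D).

(a) *A point $x$ satisfies $\operatorname{dist}(x,X(\theta))\to0$ as $\theta\to0$ iff $x\in\operatorname{cl}X^*$. In particular, $X(\theta)\to X(0)$ iff $X(0)=\operatorname{cl}X^*$.*

(b) *The problem $(P_\theta)$ is stable iff $S(0)$ is bounded and meets $\operatorname{cl}X^*$.*

The proof rests on four lemmas. The first is a slight sharpening of [1, Theorem 1]. It uses only continuity and quasiconvexity in $x$, so it holds for any continuous dependence on $\theta$.

LEMMA 1. *The problem is stable iff $S(0)$ is nonempty and bounded and*

$$\inf\{|x-s|\mid x\in X(\theta),\ s\in S(0)\}\to0\quad\text{as }\theta\to0.\tag{2}$$

PROOF. Stability implies (2), and the constant sequence $\theta_k=0$ shows that $S(0)$ is bounded.

Conversely, let $\theta_k\to0$. For large $k$ choose $x_k\in X(\theta_k)$ with $\operatorname{dist}(x_k,S(0))\to0$. Then $f(x_k,\theta_k)\to v(0)$. The sets

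$$L_k=\{x\in X(\theta_k)\mid f(x,\theta_k)\le f(x_k,\theta_k)\}$$

are closed and convex. By continuity, points chosen from them can accumulate only in $S(0)$. Take a ball containing $S(0)$ in its interior. For large $k$, the set $L_k$ misses its boundary and contains the interior point $x_k$, so it lies in the ball. Hence $\emptyset\ne S(\theta_k)\subset L_k$ for large $k$. The sequence was arbitrary, so (i) and (ii) follow. ∎

LEMMA 2. *If an admissible set $L$ misses $K_r$, there is a continuous $u:T\to E^q$, with all $\|u(t)\|\le r$, such that the system $g_t(x,u(t))\le0$, $t\in T$, has no solution in $L$.*

PROOF. Let $F_t=\{x\mid\max_{\|u\|\le r}g_t(x,u)\le0\}$. Since $L$ is compact or $T$ is finite, there are distinct $t_1,\dots,t_p$ with $L\cap F_{t_1}\cap\dots\cap F_{t_p}=\emptyset$.

The function $\max_{\|u\|\le r}g_{t_1}(\cdot,u)$ is positive on $L'=L\cap F_{t_2}\cap\dots\cap F_{t_p}$. If $L'\neq\emptyset$, it attains its infimum there, by compactness or polyhedrality. Sion's theorem then gives $u_1$ with $\|u_1\|\le r$ and $g_{t_1}(\cdot,u_1)>0$ on $L'$. If $L'=\emptyset$, take $u_1=0$.

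The intersection therefore remains empty when $F_{t_1}$ is replaced by the convex set $\{x\mid g_{t_1}(x,u_1)\le0\}$. Treat $t_2,\dots,t_p$ successively in the same way. Finally put $u=\sum_k\psi_ku_k$, where $\psi_k:T\to[0,1]$ are continuous functions with disjoint supports and $\psi_k(t_k)=1$. ∎

LEMMA 3. *If $x^*\in X^*$, then $\operatorname{dist}(x^*,X(\theta))=O(\|\theta\|)$ as $\theta\to0$.*

PROOF. Let $J$ be the complement of $I$. If $J=\emptyset$, then $x^*\in X(\theta)$ for small $\theta$. Otherwise consider the image of $G\cap N(I)$ under $x\mapsto(e_j(\hat x))_{j\in J}$. It is convex and contains $0$. Since the procedure has stopped, it has no supporting hyperplane at $0$, so $0$ is an interior point.

Hence there are $\eta>0$ and points $x_j^\pm\in G\cap N(I)$, $j\in J$, at which $e_j$ equals $\pm\eta$ and the other $e_i$ vanish. These points and $x^*$ lie in a common $K_r$. For $s\in E^J$ with $\|s\|_1\le1$, put

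$$x(s)=x^*+\sum_{j\in J}\big(s_j^+(x_j^+-x^*)+s_j^-(x_j^--x^*)\big),$$

where $s_j^\pm=\max\{\pm s_j,0\}$. Then $x(s)\in K_r\cap N(I)$ and $e_j(\hat x(s))=\eta s_j$.

The continuous map $s\mapsto(-\langle\delta_j,\hat x(s)\rangle/\eta)_{j\in J}$ has values of size $O(\|\theta\|)$, uniformly in $s$. For small $\theta$, Brouwer's theorem gives a fixed point $s=O(\|\theta\|)$. The corresponding $x(s)$ belongs to $X(\theta)$. ∎

LEMMA 4. *If an admissible set $B$ misses $X^*$, then for every $r>0$ there is $\theta$ with $\|\theta\|\le r$ and $X(\theta)\cap B=\emptyset$.*

PROOF. We prove the following by descending induction on $k$:

$(*_k)$ there are $\delta_i\in D_i$, $i\notin I_k$, of norm at most $r$, such that the equations $\langle a_i+\delta_i,\hat x\rangle=0$, $i\notin I_k$, have no solution in $B\cap K_r\cap N(I_k)$.

For the final set $I$, take $\delta_i=0$ and use $B\cap X^*=\emptyset$.

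Assume $(*_{k+1})$. Let $\zeta$ be the vector used in (1) at step $k$, and let $J=I_{k+1}\setminus I_k$ be its support. Denote by $L$ the set of points of $B\cap K_r\cap N(I_k)$ which satisfy the perturbed equations with $i\notin I_{k+1}$. It is admissible and misses $N(J)$.

Let $\pi_i$ be the orthogonal projection onto $D_i$. The affine map $x\mapsto(e_i(\hat x),\pi_i\hat x)_{i\in J}$ takes $L$ onto a closed convex set not containing the origin. By separation, there are real $\mu_i$ and $\xi_i\in D_i$ with $\sum_{i\in J}\langle\mu_ia_i+\xi_i,\hat x\rangle>0$ on $L$. Since $L\subset G\cap N(I_k)$, we may add any positive multiple of (1):

$$\sum_{i\in J}\langle(M\zeta_i+\mu_i)a_i+\xi_i,\hat x\rangle>0,\qquad x\in L,\ M>0.$$

For large $M$, the vectors $\delta_i=\xi_i/(M\zeta_i+\mu_i)$, $i\in J$, have norm at most $r$. The last sum is a linear combination of the quantities $\langle a_i+\delta_i,\hat x\rangle$, so they cannot all vanish at a point of $L$. This proves $(*_k)$.

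By $(*_0)$, the points of $B$ satisfying all the perturbed equations form an admissible set which misses $K_r$. Lemma 2 supplies the remaining component $u$ of $\theta$. ∎

PROOF OF THEOREM 1. Lemma 3 gives $\operatorname{dist}(x,X(\theta))\to0$ on $X^*$, and hence on its closure. If $x\notin\operatorname{cl}X^*$, apply Lemma 4 to a small closed ball around $x$. Since $\limsup X(\theta_k)\subset X(0)$ whenever $\theta_k\to0$, this proves (a).

If $S(0)$ is bounded and meets $\operatorname{cl}X^*$, then (a) gives (2), and the problem is stable. Conversely, in a stable problem $S(0)$ is nonempty, compact and convex. If it missed $\operatorname{cl}X^*$, so would its closed $\varepsilon$-neighbourhood for some $\varepsilon>0$. Lemma 4, applied to that neighbourhood, would contradict (2). ∎

EXAMPLE 1. For $\beta\ge0$, minimize $|x_3-\beta|$ subject to

$$x_1\cos t+x_2\sin t\le x_3,\quad t\in[0,2\pi],$$

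$$x_3-x_1+\theta_1x_4=0,\qquad x_3+x_4=1+\theta_2.$$

Here $X(0)=\{(s,0,s,1-s)\mid s\ge0\}$. The procedure stops at $I=\{1\}$, and $X^*=\{(1,0,1,0)\}$. Thus the problem is stable exactly for $\beta=1$. This happens although there is no Slater point, $X(\theta)\not\to X(0)$, and no point is feasible for all small $\theta$.

EXAMPLE 2. Take $f=0$ and the constraints

$$x_1=\theta_1,\qquad x_i=\theta_ix_{i-1}\quad(2\le i\le m),\qquad x_m\ge0.$$

The procedure picks the indices $m,m-1,\dots,1$ one at a time and ends with $X^*=\emptyset$. The problem is unstable, yet it is stable with respect to every proper subset of the parameters. For $m=2$ it also becomes stable under the coupling $\theta_1=\theta_2$.

## 3. THE SIZE OF TOLERABLE PERTURBATIONS

In this section $m\ge1$ and $f$ does not depend on $\theta$. Exact equations may be written as pairs of inequalities, so they need not be counted in $m$.

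For $r>0$ and real $\alpha$, let $C=\{x\in K_r\mid f(x)\le\alpha\}$. Let $\hat C$ be the closed convex cone generated by $0$ and the points $\hat x$, $x\in C$. Denote by $\ell(y)$ the last coordinate of $y\in E^{n+1}$. Then $\ell\ge0$ on $\hat C$, and the elements of $\hat C$ with $\ell=1$ are exactly the points $\hat x$, $x\in C$.

For unknown vectors $y_j^+,y_j^-\in\hat C$, $j=1,\dots,m$, write $\bar y=\sum_j(y_j^++y_j^-)$ and $z_j=y_j^+-y_j^-$. Denote by $\Sigma(r,\alpha)$ the system

$$\ell(\bar y)=1,\tag{3}$$

$$e_i(\bar y)=0,\qquad e_i(z_j)=0\quad(j\ne i),\tag{4}$$

$$2r\sum_j\big(h_i(y_j^+)+h_i(y_j^-)\big)-e_i(z_i)\le0,\tag{5}$$

where $i=1,\dots,m$. It has $2m(n+1)$ scalar unknowns, and its solution set is convex and increases with $\alpha$. Hence

$$W(r)=\inf\{\alpha\mid\Sigma(r,\alpha)\text{ is solvable}\}$$

is the value of a single quasiconvex program.

THEOREM 2. *Assume* (A)–(D). *Let the problem be bounded or linear, let $f$ be independent of $\theta$, and let $m\ge1$, $r>0$.*

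(a) *If $\Sigma(r,\alpha)$ is solvable, then $v(\theta)\le\alpha$ whenever $\|\theta\|<r$.*

(b) *Otherwise $v(\theta)>\alpha$ for some $\theta$ with $\|\theta\|\le2mr$.*

*Consequently,*

$$\sup_{\|\theta\|<r}v(\theta)\ \le\ W(r)\ \le\ \sup_{\|\theta\|\le2mr}v(\theta).$$

The factor depends neither on $n$ nor on $T$ nor on the data. For a stable problem, adding sufficiently wide bounds does not change $v$ near $0$, so boundedness is locally no restriction.

PROOF. (a) Take a solution of $\Sigma(r,\alpha)$. Put $c_i=e_i(z_i)\ge0$ and $\kappa=\|\theta\|/r<1$. For $s\in[-1,1]^m$, let

$$y(s)=\sum_j\big((1+s_j)y_j^++(1-s_j)y_j^-\big)\in\hat C.$$

By (4), (5) and the sublinearity of $h_i$,

$$e_i(y(s))=c_is_i,\qquad|\langle\delta_i,y(s)\rangle|\le\|\theta\|\,h_i(y(s))\le\kappa c_i.$$

Define $\Psi_i(s)=-\langle\delta_i,y(s)\rangle/c_i$ if $c_i>0$, and $\Psi_i(s)=0$ otherwise. By Brouwer's theorem $\Psi$ has a fixed point $s\in[-\kappa,\kappa]^m$. At this point $\langle a_i+\delta_i,y(s)\rangle=0$ for all $i$, and $\ell(y(s))\ge1-\kappa>0$. Thus $y(s)/\ell(y(s))=\hat x$ for some $x\in C\cap X(\theta)$.

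(b) We first find $\delta_i\in D_i$ of norm at most $2mr$ for which the equations have no solution in $C$. This is trivial if $C=\emptyset$, so let $C\ne\emptyset$.

Let the $y_j^\pm$ range over $\hat C$ subject to (3). Consider the vectors formed by the left sides of (4) and by arbitrary upper bounds for the left sides of (5). They form a convex set which misses the origin. It is closed, by compactness in the bounded case and by polyhedrality in the linear case. Strict separation gives real numbers $\zeta_i$, $\omega_{ij}$ $(i\ne j)$ and $d_i\ge0$ such that

$$\sum_i\zeta_ie_i(\bar y)+\sum_{i\neq j}\omega_{ij}e_i(z_j)+\sum_id_i\Big(2r\sum_j\big(h_i(y_j^+)+h_i(y_j^-)\big)-e_i(z_i)\Big)\ge1$$

for all these $y_j^\pm$. Put $\omega_{ii}=-d_i$. Taking one of the vectors $y_j^\pm$ equal to $\hat x$ and the others equal to zero, we obtain

$$\sum_i(\zeta_i\pm\omega_{ij})e_i(\hat x)+2r\sum_id_ih_i(\hat x)\ge1,\qquad x\in C,\ j=1,\dots,m.$$

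Convex combinations of these inequalities show that

$$\sum_i\lambda_ie_i(\hat x)+2r\sum_id_ih_i(\hat x)\ge1,\qquad x\in C,\tag{6}$$

whenever $\lambda_i=\zeta_i+\sum_j\omega_{ij}s_j$ and $\|s\|_1\le1$.

On $E^m$ with the norm $\|\cdot\|_1$, the functional $s\mapsto\sum_j\omega_{ij}s_j$ has norm at least $|\omega_{ii}|=d_i$. By the plank theorem, $s$ can be chosen so that $|\lambda_i|\ge d_i/m$ for every $i$. For this choice, (6) gives

$$\max_{\|\delta_i\|\le2mr}\ \sum_i\lambda_i\langle a_i+\delta_i,\hat x\rangle=\sum_i\lambda_ie_i(\hat x)+2mr\sum_i|\lambda_i|h_i(\hat x)\ge1,\qquad x\in C.$$

By Sion's theorem, one choice of the $\delta_i$ makes $\sum_i\lambda_i\langle a_i+\delta_i,\hat x\rangle\ge1$ on all of $C$. These $\delta_i$ are as required.

Let $L$ be the set of points satisfying the perturbed equations, the inequality $f\le\alpha$ and, in the bounded case, the exact bounds. It is admissible and misses $K_r$. Lemma 2 completes the $\delta_i$ to a parameter $\theta$, $\|\theta\|\le2mr$, for which no feasible point has $f\le\alpha$. If $v(\theta)\le\alpha$, such a point would exist, by compactness or by linearity. Hence $v(\theta)>\alpha$. ∎

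The next example shows that neither radius in Theorem 2 can be improved, for any $m$.

EXAMPLE 3. Given a nonempty polytope $Z\subset E^m$, take $f=0$, variables $x,w\in E^m$, the norm $\|\theta\|=\max|\theta_i|$ and the constraints

$$\langle\zeta,x\rangle+\sum_iw_i\ge1\quad(\zeta\in Z),\qquad x_i+\theta_iw_i=0\quad(i=1,\dots,m).\tag{7}$$

The vertices of $Z$ suffice, so the problem is linear. Eliminate $x$. By separation, (7) is inconsistent exactly when the polytope $\{(1-\theta_i\zeta_i)_i\mid\zeta\in Z\}$ contains the origin. The least norm of such a $\theta$ is therefore

$$\rho(Z)=\Big(\max_{\zeta\in Z}\min_i|\zeta_i|\Big)^{-1}.\tag{8}$$

First let $Z=\{(t-t_i)_i\mid-1\le t\le1\}$, where $t_i=-1+(2i-1)/m$. Then $\rho(Z)=m$. For $|t|\le1$ and $y\in\hat C$ we have

$$\sum_i(t-t_i)e_i(y)+\sum_ih_i(y)\ge\ell(y).$$

Apply this with $t=\mp1$ to $y_j^\pm$ and add. If (3)–(5) held with $r=1/2$, the result would be $0\ge1$. So $\Sigma(1/2,0)$ is unsolvable, although $v(\theta)=0$ for $\|\theta\|<m$.

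Next let $Z=\{(1,\dots,1)\}$, so that $\rho(Z)=1$. If $b_j$ is the $j$-th unit vector, then $y_j^+=(b_j,0,1/m)$ and $y_j^-=(-b_j,b_j,0)$ solve $\Sigma(1,0)$.

## 4. COMPLEXITY OF THE CONDITIONS

All programs in this section are finite and linear, with rational data. In an *interval linear program* the objective is fixed, and each coefficient of the constraints has a tolerance $w\ge0$. The inequality $\|\theta\|\le r$ means that each coefficient moves by at most $rw$. Let $m\ge1$ be the number of equations having a nonzero tolerance. For given $r>0$ and $\alpha$, the *gap problem with factor $\kappa\ge1$* is to distinguish the cases

$$v(\theta)\le\alpha\ \text{ for all }\|\theta\|\le\kappa r,\qquad\qquad v(\theta)>\alpha\ \text{ for some }\|\theta\|\le r.$$

THEOREM 3. *The gap problem is solvable in polynomial time for rational $\kappa>2m$. For each fixed $\varepsilon\in(0,1)$, it is NP-hard with $\kappa=m^{1-\varepsilon}$.*

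PROOF. By Theorem 2 it suffices to test $\Sigma(r',\alpha)$ with $r'=\kappa r/(2m)$. Here $h_i(y)=\sum_kw_{ik}|y_k|$. If the inequalities are $\langle a_t,\hat x\rangle\le0$ and $f(x)=\langle c,\hat x\rangle$, then for $C\ne\emptyset$ the cone $\hat C$ is given by

$$\langle a_t,y\rangle+r'\sum_kw_{tk}|y_k|\le0\quad(t\in T),\qquad\langle c,y\rangle\le\alpha\ell(y),\qquad\ell(y)\ge0.$$

For $C=\emptyset$ these inequalities force $\ell(y)=0$, so they still give the correct answer. After the absolute values are linearized, we have a linear system of polynomial size.

For hardness, take a Boolean formula in $N$ variables with three literals per clause. Represent the literals by $\pm c_k$. Let $P$ be the set of $c\in[-1,1]^N$ for which the literals of each clause have sum at least $-1$. Note that $0\in P$. A satisfying assignment gives a point of $P\cap\{-1,1\}^N$. Conversely, if $c\in P$ and all $|c_k|>1/3$, the signs of the $c_k$ satisfy the formula.

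Put $Q=N^{\lceil1/\varepsilon\rceil}$ and $m=N(2Q+1)$. Let $Z$ be the image of $P$ under the map with coordinates

$$\zeta_{kl}=c_k-\frac{l}{3Q},\qquad k=1,\dots,N,\quad l=-Q,\dots,Q.$$

By linear programming duality, the inequalities in (7) can be replaced by an exact linear system of polynomial size with auxiliary variables. By (8), $\rho(Z)\le3/2$ if the formula is satisfiable, and $\rho(Z)\ge6Q$ otherwise. Since $m^\varepsilon\ge N$, we have $m^{1-\varepsilon}\le2Q+1<4Q$. The gap problem with $r=3/2$ and $\alpha=0$ therefore decides satisfiability. ∎

We now allow a parameter to be shared by several constraints. Consider

$$\inf\{\langle c(\theta),\hat x\rangle\mid A(\theta)\hat x\le0,\ B(\theta)\hat x=0\},\qquad\theta\in E^p,\tag{9}$$

where the matrix formed by the rows of $c$, $A$, $B$ is $M_0+\sum_k\theta_kM_k$. The class $\forall\mathbb R$ consists of the decision problems polynomially reducible to the truth of a universal sentence over the reals. It contains coNP, and its complementary class is $\exists\mathbb R$.

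THEOREM 4. (a) *Suppose that $\operatorname{rank}M_k\le1$ for all $k\ge1$, as happens when each parameter enters one coefficient. Then stability of* (9) *is decidable in polynomial time. If $v(0)$ is finite, so is continuity of $v$ at $0$, and continuity implies $|v(\theta)-v(0)|=O(\|\theta\|)$.*

(b) *In general, deciding stability of* (9) *is $\forall\mathbb R$-complete. It remains so if each parameter enters at most two coefficients and all feasible sets are nonempty subsets of $[-1,1]^n$.*

PROOF. (a) Write $M_k=p_kq_k^{\mathsf T}$ and introduce variables $z_k$ with the equations $z_k=\theta_k\langle q_k,\hat x\rangle$. The original rows become the exact expressions $M_0\hat x+\sum_kz_kp_k$. This changes neither stability nor $v$. The new problem is linear in the sense of Section 1, and $G$ is an explicit polyhedron.

At each step of the elimination, first test whether $G\cap N(I_k)$ is empty, in which case $X^*=\emptyset$. Otherwise Farkas' lemma turns (1) into a linear system, which we test with each normalization $\zeta_j=\pm1$. Only the index set $I_k$ passes to the next step, so the data do not grow. Thus polynomially many linear programs determine the polyhedron $X^*$ and check Theorem 1(b).

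Let $v(0)$ be finite, and compute $v^*=\inf_{X^*}f\ge v(0)$. If $v^*=v(0)$, Lemma 3 gives $v(\theta)\le v(0)+O(\|\theta\|)$. Otherwise choose $\alpha\in(v(0),v^*)$. Lemma 4, applied to the polyhedron $\{f\le\alpha\}$, shows that $v$ is discontinuous.

The dual program has the transposed matrix, up to signs, ordering and exact rows. The same test therefore applies to its value $v^d\le v$. It shows that either $v^d(\theta)\ge v(0)-O(\|\theta\|)$ or $\liminf_{\theta\to0} v^d(\theta)<v(0)$. In the latter case $v$ is discontinuous, since $v^d=v$ wherever $v$ is finite. So $v$ is continuous iff both tests succeed, and then the stated estimate holds.

(b) *Membership.* First check in polynomial time that $S(0)$ is nonempty and bounded. Let $\Phi(\varepsilon,r)$ say that, for some $\|\theta\|_\infty\le r$, the linear system

$$x\in X(\theta),\qquad s\in S(0),\qquad\|x-s\|_\infty\le\varepsilon$$

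is inconsistent. By Farkas' lemma, $\Phi$ is an existential formula of polynomial length and bounded degree. It stays true when $\varepsilon$ decreases or $r$ increases. By Lemma 1, instability means $\exists\varepsilon>0\ \forall r>0\ \Phi(\varepsilon,r)$.

We use a standard consequence of quantifier elimination [5, Theorem 14.16]; compare [6]. A formula of length $L$, with one free variable, bounded degree and a bounded number of quantifier blocks, defines a finite union of intervals. Their nonzero endpoints exceed $2^{-2^{L^c}}$ in absolute value, for a constant integer $c$. Such a number can be defined by polynomially many squarings.

Applying this to $\forall r>0\,\Phi(\varepsilon,r)$, we may fix $\varepsilon$ at a number $\varepsilon_0$ of this form. Applying it next to $\Phi(\varepsilon_0,r)$, we may fix $r$. Instability is thus expressed by an existential sentence of polynomial length.

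*Hardness.* By [7], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$, $\xi_a\xi_b=1$ has a solution in $[1/2,2]^N$. We may assume that there is at least one equation of the third form, and we index these equations by $j$.

Let $\lambda=(w_0,\dots,w_N,(p_j),\tau)$. Define the cone $\Lambda=\{\lambda\mid H\lambda\ge0\}$ by

$$w_0\ge0,\qquad w_0/2\le w_a\le2w_0\quad(a=1,\dots,N),$$

together with $w_a=w_0$ and $w_a+w_b=w_c$ for the equations of the first two forms. To the $j$-th equation $\xi_a\xi_b=1$ attach two parameters and four linear forms

$$\tau-\theta_jw_0,\qquad p_j-\theta_jw_a,\qquad p_j-\theta_j'w_0,\qquad\tau-\theta_j'w_b.$$

Collect all these forms in the vector $R(\theta)\lambda$. Let $b_\tau$ be the unit vector of the coordinate $\tau$. With one more parameter $\theta_0$, consider

$$\inf\{-s\mid R(\theta)^{\mathsf T}y+H^{\mathsf T}z=\theta_0s\,b_\tau,\ \ 0\le s\le1,\ \ |y_k|\le1,\ \ 0\le z_k\le1\}.\tag{10}$$

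The origin is always feasible, each parameter occurs at most twice, and $s=1$ on $S(0)$.

Suppose that the system has a solution $\xi$. For $\varepsilon>0$ take

$$w=(1,\xi),\qquad\tau=\theta_j=\varepsilon,\qquad p_j=\theta_j'=\varepsilon\xi_a,\qquad\theta_0=-\varepsilon.$$

Then $\lambda\in\Lambda$ and $R(\theta)\lambda=0$. Multiplying the equation in (10) by $\lambda$ gives $-\varepsilon^2s\ge0$. Hence $s=0$ on $X(\theta)$, and (10) is unstable.

Suppose that there is no solution. We claim that for some $\gamma>0$,

$$\eta:=\|R(\theta)\lambda\|_\infty\ge\gamma|\tau|\qquad\text{for all }\theta\text{ and all }\lambda\in\Lambda.\tag{11}$$

If $w_0=0$, then $\eta\ge|\tau|$. Otherwise the numbers $\xi_a=w_a/w_0\in[1/2,2]$ satisfy the linear equations. By compactness, some equation $j$ has $|\xi_a\xi_b-1|\ge\gamma_0$, where $\gamma_0>0$ depends only on the system. Its four forms give $|p_j-\tau\xi_a|\le3\eta$ and $|\tau-p_j\xi_b|\le3\eta$. Therefore $\gamma_0|\tau|\le9\eta$, which proves (11).

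By (11) and Sion's theorem, some $y$ with $\|y\|_1\le|\theta_0|/\gamma$ satisfies $\theta_0\tau-\langle y,R(\theta)\lambda\rangle\ge0$ on $\Lambda$. By Farkas' lemma, $\theta_0b_\tau-R(\theta)^{\mathsf T}y=H^{\mathsf T}z$ for some $z\ge0$. Choosing $z$ supported on linearly independent rows of $H$, we have $z=O(|\theta_0|)$ as $\theta\to0$. For small $\theta$ the point $(1,y,z)$ is thus feasible, and it tends to $(1,0,0)\in S(0)$. By Lemma 1, (10) is stable. ∎

REMARK. In (10), replace $\theta_0s$ by $\theta_0^3s$ and the bounds $1$ on $y,z$ by $\theta_0^2$, generating the powers by auxiliary equations. Then $X(0)$ is the segment on which $0\le s\le1$ and all other variables vanish. The same proof shows that $X(\theta)\to X(0)$ iff the system has no solution. Hence the convergence hypothesis of [1, Theorem 1] is itself $\forall\mathbb R$-hard to verify, already for programs of the form (9).

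## 5. CONCLUSION

For $m=0$ and constraints $g_t(x)+u\le0$, the set $G$ consists of the Slater points. Under the hypotheses of [1, Theorem 2] its closure is $X(0)$, while in [1, Example 3] its closure misses the optimal point. Theorem 1 accounts for both facts.

When all data are perturbed, the elimination reduces to one regularity test, and characterizations of stability are classical for linear and linear semi-infinite problems [8], [9]. That model is often too pessimistic: most programs in the NETLIB collection are ill-posed in it [10]. For partial perturbations, the earlier conditions known to us are sufficient ones, based on ranks, boundedness or Slater points [1], [11], [12], [13]. Theorem 1 is exact for the whole class (A)–(D). Its procedure is akin to facial reduction [14] and to the Wong sequences used in [15] for matrix spaces spanned by rank-one matrices. Lemma 2 is a quasiconvex form of known results on inequalities [16], [17].

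The closest predecessors of Theorem 2 are of three kinds. Rohn [18] tests interval equations in nonnegative variables exactly, by means of $2^m$ linear systems. Peña [19] and Lewis [20] give exact, generally nonconvex, formulas for the structured distance to ill-posedness of conic systems solvable for every right-hand side. Rump [21] estimates the componentwise distance of a square matrix to singularity within the factor $(3+2\sqrt2)n$. We recall that the plank theorem has already been used to sharpen the constant in Rump's problem, and we claim no priority for that case.

Theorem 2 obtains a linear factor in the presence of quasiconvex semi-infinite constraints, without any regularity assumption. By Theorem 3, no polynomial method can lower the exponent of $m$ unless P = NP. The proof of Theorem 2(a) uses a linear-fractional analogue of the affine decision rules of [22]. An earlier NP-hardness result in the spirit of Theorem 4(b), for the real structured singular value, is due to Fu [23].

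Theorems 1 and 2 do not cover general one-sided or correlated perturbations. The polynomial-time assertions concern finite linear programs only.
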